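\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Phase retrieval duals of arbitrary frames]
{Existence and density of phase retrieval duals of arbitrary frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase retrieval duals of a phase retrieval frame of $2n-1$ vectors in $\R^n$ are known to form an open dense subset of its duals. Which other frames have a dense set of phase retrieval duals? How large a ball of such duals can be found near a given dual? What remains true in infinite dimensions? We answer these questions for all real and complex frames. For $m$ vectors in dimension $n$, put $k=m-2n+2$ in the real case and $k=m-4n+5$ in the complex case. Density holds exactly when $k\geq1$. In that case every ball of duals of radius $r$ contains a ball of phase retrieval duals of radius $c^{m/k}r$, where $c>0$ is absolute, and the exponential dependence on $m/k$ is optimal for every frame. In infinite dimensions, a frame has a phase retrieval dual if and only if its excess is infinite, and this dual can then be chosen tight. For such a frame, phase retrieval duals are dense with respect to the distance $(\sum_i\|\psi_i-\psi_i'\|^p)^{1/p}$ if and only if $p>2$. In the operator norm they are nowhere dense.
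\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Phase retrieval asks for the recovery of a vector from the absolute values of its coefficients. The problem comes from optics, crystallography and speech processing, and it was placed in frame theory by Balan, Casazza and Edidin \cite{BCE}. A redundant frame has many duals, each supplying its own coefficients, so one may ask which duals allow such a recovery. We first fix notation and recall the relevant results, and then describe ours.

Throughout, $\F$ is $\R$ or $\C$, and $\beta=\dim_\R\F$. The letter $\HH$ stands for a separable Hilbert space over $\F$ of dimension at least $2$, with orthonormal basis $\{\delta_j\}$. We write $\HH_n=\F^n$ and $I_m=\{1,\dots,m\}$. For a scalar sequence $v$, the sequence of its absolute values is $|v|$.

A family $\Phi=\{\phi_i\}_{i\in I}$ in $\HH$ is a \textit{frame}, with bounds $0<A_\Phi\leq B_\Phi<\infty$, if
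\[
A_\Phi\|f\|^2\leq\sum_{i\in I}|\langle f,\phi_i\rangle|^2\leq B_\Phi\|f\|^2\qquad(f\in\HH).
\]
It is \textit{$\alpha$-tight} if both bounds can be taken equal to $\alpha$. A family satisfying the upper inequality is a \textit{Bessel sequence}. We denote by $T:\ell^2(I)\to\HH$ the synthesis operator $T\{c_i\}=\sum_ic_i\phi_i$ of $\Phi$, by $S_\Phi=TT^*$ its frame operator, and by $K$ the kernel of $T$. The \textit{excess} of $\Phi$ is $E(\Phi)=\dim K$. See \cite{BCHL,Chr} for these notions.

We identify a Bessel sequence $\{\psi_i\}_{i\in I}$ with its analysis operator $\Theta f=\{\langle f,\psi_i\rangle\}_{i\in I}$. Every bounded operator $\HH\to\ell^2(I)$ arises in this way. The set of \textit{dual frames} of $\Phi$ is then
\[
D_\Phi=\{\Theta:\ T\Theta=\Id\}.
\]
If $\Theta$ is one dual, the others are the operators $\Theta+U$ with $U:\HH\to K$ bounded.

\begin{defn}
A linear map $\Theta$ from a Hilbert space to $\ell^2(I)$ \textit{does phase retrieval} if $|\Theta f|=|\Theta g|$ forces $f=\theta g$ for a scalar $\theta$ with $|\theta|=1$. The set of duals of $\Phi$ with this property is denoted by $PD_\Phi$.
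\end{defn}

This property is unchanged when $\Theta$ is replaced by $\Theta R$ with $R$ invertible. In $\R^n$ it requires $2n-1$ vectors, and $2n-1$ generic vectors suffice \cite{BCE}. In $\C^n$, $4n-4$ generic vectors suffice \cite{CEHV}. Fewer may work \cite{Vin}, but Li \cite{Li} proved that a nonempty open set of families of $4n-5$ vectors fails. For duals, Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol asked whether $PD_\Phi$ is dense in $D_\Phi$ whenever $\Phi$ does phase retrieval, and they settled the following case.

\begin{thm}[\cite{AAK}]\label{source}
If a frame $\Phi$ of $2n-1$ vectors in $\R^n$ does phase retrieval, then $PD_\Phi$ is open and dense in $D_\Phi$.
\end{thm}

In infinite dimensions the distance between duals has to be specified. For $1\leq p\leq\infty$ let $\|\Theta\|_{(p)}$ be the $\ell^p$ norm of $\{\|\psi_i\|\}_{i\in I}$, and put
\[
d_p(\Theta,\Theta')=\|\Theta-\Theta'\|_{(p)}\in[0,\infty].
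\]
The distance used in \cite{AAK} is $d_1$. The quantity $\|\Theta\|_{(p)}$ is nonincreasing in $p$, equals the Hilbert--Schmidt norm for $p=2$, and satisfies $\|\Theta R\|_{(p)}\leq\|\Theta\|_{(p)}\|R\|$. The closest earlier results in infinite dimensions are negative and concern $d_2$. Every frame is a $d_2$-limit of frames failing phase retrieval \cite{CCD}, and no sequence at $d_2$-distance less than $1$ from an orthonormal basis does phase retrieval \cite{BCCHT}.

In finite dimensions we measure density by the following porosity constant of the complement of $PD_\Phi$. Balls in $D_\Phi$ are closed and refer to the operator norm.

\begin{defn}
Let $\gamma(\Phi)$ be the supremum of all $\gamma>0$ such that, for every $r>0$, every ball of radius $r$ in $D_\Phi$ contains a ball of radius $\gamma r$ lying in $PD_\Phi$. If there is no such $\gamma$, put $\gamma(\Phi)=0$.
\end{defn}

Thus $\gamma(\Phi)\leq1$, and $\gamma(\Phi)>0$ implies that $PD_\Phi$ is dense.

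For a bounded map $\Theta$ from a Hilbert space of dimension at least $2$ into $\ell^2(I)$, or into an $L^2$ space, set
\[
\omega(\Theta)=\inf\big\{\,\big\||\Theta x|-s|\Theta y|\big\|:\ x,y\text{ orthonormal},\ 0\leq s\leq1\big\}.
\]
The triangle inequality gives
\begin{equation}\label{lip}
|\omega(\Theta)-\omega(\Theta')|\leq2\|\Theta-\Theta'\|.
\end{equation}
The next criterion is known; see \cite[Lemma 9]{BCMN} and \cite{AAFG}.

\begin{lem}\label{normal}
A Bessel sequence $\Theta$ fails phase retrieval if and only if $|\Theta x|=s|\Theta y|$ for some orthonormal $x,y$ and some $s\in[0,1]$.
\end{lem}

\begin{proof}
Such an equality shows that $x$ and $sy$ violate the definition. Conversely, let $f,g$ violate it. The self-adjoint operator $Q=f\otimes f-g\otimes g$ is nonzero and satisfies $\langle Q\psi_i,\psi_i\rangle=0$ for all $i$. Counting multiplicity, it has at most one positive and at most one negative eigenvalue. After exchanging $f$ and $g$ if necessary, it is a positive multiple of $x\otimes x-s^2y\otimes y$, with $x,y,s$ as required.
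\end{proof}

In finite dimensions the infimum $\omega(\Theta)$ is attained. So phase retrieval means $\omega(\Theta)>0$, which is an open condition, as is well known \cite{Bal}.

We use the basic facts on the dimension of semialgebraic sets \cite[Section 2.8]{BCR}. It is additive on products, it equals the maximum on finite unions, it does not increase under semialgebraic maps, and it is preserved by injective ones. We also use the bound $\sqrt a+\sqrt b$ for the expected norm of an $a\times b$ standard real Gaussian matrix \cite{DS}, the bound $(2\pi e/q)^{q/2}$ for the volume of the unit ball of $\R^q$, and two classical theorems.

\begin{thm}[Milnor \cite{Mil}]\label{milnor}
The common zero set in $\R^N$ of any number of polynomials of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components.
\end{thm}

\begin{thm}[Kashin \cite{Kas}]\label{kashin}
There is an absolute constant $\kappa\geq1$ such that every $\R^q$ has two orthonormal bases $v_1,\dots,v_q$ and $v_{q+1},\dots,v_{2q}$ with $\kappa\sum_{i=1}^{2q}|\langle z,v_i\rangle|\geq\sqrt q\,\|z\|$ for all $z\in\R^q$.
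\end{thm}

The rest of the paper is arranged as follows. Section 2 treats finite frames. Theorem \ref{finite} extends Theorem \ref{source} to both fields and all lengths, with no hypothesis on $\Phi$, and gives upper and lower bounds for $\gamma(\Phi)$ of the same exponential order. The bounds are the new part; the density threshold alone can also be deduced from \cite{BCE,CEHV,Li} and Remark \ref{chart}. Section 3 treats infinite-dimensional spaces. Theorem \ref{infinite} shows that a phase retrieval dual exists exactly when the excess is infinite, and that such duals are then $d_p$-dense exactly when $p>2$. The same construction shows that the negative result of \cite{BCCHT} is reversed for every $p>2$.

\section{Phase Retrieval Dual Frames in Finite Dimensions}

In this section $\Phi$ is a frame of $m$ vectors in $\HH_n$, $n\geq2$. Our aim is to estimate $\gamma(\Phi)$ in terms of $m$ and
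\begin{equation}\label{defk}
k=m-m_0,\qquad\text{where}\quad m_0=2\beta n-3\beta+1=
\begin{cases}2n-2,&\F=\R,\\ 4n-5,&\F=\C.\end{cases}
\end{equation}

\begin{rem}\label{chart}
In any dimension, if $\Theta'$ is a Bessel sequence and $T\Theta'$ is invertible, then $\Theta'(T\Theta')^{-1}$ is a dual of $\Phi$. It does phase retrieval if and only if $\Theta'$ does. Moreover, for each $\Theta\in D_\Phi$,
\begin{equation}\label{renorm}
\Theta'(T\Theta')^{-1}-\Theta=(\Id-\Theta T)(\Theta'-\Theta)(T\Theta')^{-1}.
\end{equation}
\end{rem}

The lower bound needs a covering estimate. Its proof is Vitushkin's classical slicing argument (see \cite{YC,ZK}), with the constants recorded.

\begin{lem}\label{cover}
Let $Z\subset\R^N$ be the common zero set of polynomials of degree at most $4$. Assume that $\dim Z\leq d$ and that $\|z\|\leq3$ on $Z$. For $0<t\leq1$, the set $Z$ is a union of at most $476^Nt^{-d}$ subsets of diameter at most $t$.
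\end{lem}

\begin{proof}
Tile $\R^N$ by a grid of closed cubes of side $t/\sqrt N$. The projection of $Z$ onto any $d+1$ coordinates is a null set. So, after translating the grid, no point of $Z$ lies on more than $d$ grid hyperplanes.

For each cube meeting $Z$, choose a face $F$ of least dimension that meets $Z$, the cube itself being allowed. The affine hull $\Pi$ of $F$ is obtained by fixing $l\leq d$ coordinates at grid values. Since $Z$ misses the relative boundary of $F$, the set $Z\cap F$ is open and closed in $Z\cap\Pi$. Hence the relative interior of $F$ contains a component of $Z\cap\Pi$. By Theorem \ref{milnor}, each $\Pi$ is the affine hull of at most $7^N$ chosen faces. Each face belongs to at most $2^N$ cubes.

There are at most $2^N$ choices for the set of fixed coordinates. Given this set, with $l\geq1$, the fixed values form a grid point of norm at most $3$ in $\R^l$. Comparing volumes with the ball of radius $4$, and using $(eN/l)^l\leq e^N$, we find at most
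\[
(2\pi e/l)^{l/2}(4\sqrt N/t)^l\leq(4\sqrt{2\pi e})^Nt^{-d}\leq17^Nt^{-d}
\]
such points. The last bound also holds for $l=0$. Thus at most $(7\cdot2\cdot2\cdot17)^Nt^{-d}$ cubes meet $Z$, and each has diameter $t$.
\end{proof}

The upper bound needs two more lemmas. The first quantizes a Kashin representation, as in \cite{LV}.

\begin{lem}\label{net}
For integers $q,L\geq1$ there are $2qL$ vectors $w_j\in\R^q$ such that every point of the unit ball is within $2\kappa2^{-L}$ of a sum $\sum_j\pm w_j$.
\end{lem}

\begin{proof}
By Theorem \ref{kashin}, the support function of the compact convex set $\{\kappa q^{-1/2}\sum_ia_iv_i:|a_i|\leq1\}$ dominates the norm. So this set contains the unit ball. Each $a_i\in[-1,1]$ is within $2^{-L}$ of a sum $\sum_{l=1}^L\pm2^{-l}$. This rounding causes an error of norm at most $\kappa2^{-L}$ in each of the two bases. Hence the vectors $\kappa q^{-1/2}2^{-l}v_i$, with $i\in I_{2q}$ and $l\in I_L$, will do.
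\end{proof}

Call a linearly independent pair $(f,g)$ \textit{persistent} for a matrix $B$ if there are continuous maps $B'\mapsto f(B'),g(B')$, defined near $B$, such that
\[
f(B)=f,\qquad g(B)=g,\qquad|B'f(B')|=|B'g(B')|.
\]
All matrices near $B$ then fail phase retrieval. Also, $(\rho Rf,\rho Rg)$ is persistent for $DBR^{-1}$ whenever $\rho>0$, $R$ is invertible, and $D$ is invertible and diagonal. Li \cite{Li} used the implicit function theorem to produce one persistent ambiguity for $4n-5$ complex vectors. We adapt that idea to produce $2^{n-2}$ of them, arranged as the vertices of a cube.

\begin{lem}\label{model}
There are $m_0\times n$ matrices $B_\eta$, depending continuously on $\eta\geq0$, such that $B_0$ has rank $n$ and, for $\eta>0$, all the pairs
\[
f=\delta_1+\eta\sum_{j=3}^n\xi_j\delta_j,\qquad g=\delta_2\qquad(\xi_j=\pm1)
\]
are persistent for $B_\eta$.
\end{lem}

\begin{proof}
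Let $\Lambda=\{1,-1\}$ if $\F=\R$, and $\Lambda=\{1,-1,\ii\}$ if $\F=\C$. We give the rows of $B_\eta$ as linear forms in $x\in\HH_n$. The initial group consists of the forms $x_1+\zeta x_2$, $\zeta\in\Lambda$. For $3\leq j\leq n$, group $j$ consists of
\[
x_j+\eta\zeta x_2\quad(\zeta\in\Lambda),\qquad\text{and, if }\F=\C,\quad x_j+\eta(\ii x_1+\sqrt2\,x_2).
\]
There are $\beta+1+2\beta(n-2)=m_0$ rows, and $B_0$ has rank $n$. Substitution gives $|B_\eta f|=|B_\eta g|$.

By the implicit function theorem, it suffices to show that the real derivative at $(f,g)$ of the map $(x,y)\mapsto\frac12(|B_\eta x|^2-|B_\eta y|^2)\in\R^{m_0}$ is onto. In the direction $(u,v)$, its entry for a row $\ell$ is $\re\big(\overline{\ell(f)}\ell(u)-\overline{\ell(g)}\ell(v)\big)$. For $v=0$, the initial group gives the numbers $\re(u_1+\zeta u_2)$, $\zeta\in\Lambda$, and these can be prescribed arbitrarily.

If only $u_j$ and $v_j$ are nonzero, where $j\geq3$, then only group $j$ is affected. Its entries are $\eta$ times
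\[
\xi_j\re u_j-\re(\bar\zeta v_j)\quad(\zeta\in\Lambda)
\]
and, if $\F=\C$, also $\eta$ times $\xi_j\re u_j+\im u_j-\sqrt2\re v_j$. They all vanish only for $u_j=v_j=0$. So they define a real isomorphism $\F^2\to\R^{2\beta}$, and the derivative is onto.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{finite}
There are absolute constants $c,C>0$ with the following property. Let $\Phi$ be any frame of $m$ vectors in $\R^n$ or $\C^n$, $n\geq2$, and define $k$ by \eqref{defk}. Then $PD_\Phi$ is open in $D_\Phi$, and it is dense if and only if $k\geq1$. In that case
\[
c^{\,m/k}\leq\gamma(\Phi)\leq C\,2^{-m/(16k)}.
\]
\end{thm}

\begin{proof}
Openness was noted after Lemma \ref{normal}.

\smallskip
\textit{Step 1: density fails for $k\leq0$.}
Here $m\leq m_0$. Keeping the first $m$ rows of the matrices near $B_1$, we get a nonempty open set $\Omega$ of $m\times n$ matrices that fail phase retrieval. The polynomial $B\mapsto\det(TB)$ is nonzero, so $TB$ is invertible for some $B\in\Omega$. The open set $\Omega(TB)^{-1}$ meets $D_\Phi$ and misses $PD_\Phi$.

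From now on $k\geq1$. In particular $m\geq2n-1$, and so $m-n\geq m/3$.

\smallskip
\textit{Step 2: the set of possible ambiguities.}
Fix $\Theta\in D_\Phi$ and $r>0$. Identify $\HH_n^2\times K^2\times\R^2$ isometrically with $\R^N$, where $N=2\beta m+2\leq5m$. Let $Z$ consist of the points $(x,y,a,b,s,\tau)$ such that $x,y$ are orthonormal and
\[
\|a\|^2+\|b\|^2+s^2+\tau^2=3,\qquad|\Theta x+ra|^2=s^2|\Theta y+rb|^2 .
\]
These are equations of degree at most $4$, and all points of $Z$ have norm $\sqrt5$. We claim that
\begin{equation}\label{dim}
\dim Z\leq d:=(2\beta-1)m-\beta-1.
\end{equation}

Put $v=\Theta x+ra$ and $w=\Theta y+rb$. Then $x=Tv$ and $y=Tw$, so $(v,w)$ determines $(x,y,a,b)$. Also $v\neq0$, and hence $s\neq0$. By symmetry it is enough to consider the part $Z_+$ of $Z$ on which $s>0$ and $\tau\geq0$. To a point of $Z_+$, a number $\rho>0$ and a scalar $\zeta\in\F$ with $|\zeta|<1$, assign
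\[
(v',w')=\rho\,(v+\zeta sw,\ \bar\zeta v+sw).
\]
Since $|v|=|sw|$, we have $|v'|=|w'|$. The set of all pairs in $\F^m\times\F^m$ with this property has dimension $(2\beta-1)m$. The orthonormality of $x,y$ gives
\[
\frac{\langle Tv',Tw'\rangle}{\|Tv'\|^2+\|Tw'\|^2}=\frac{\zeta}{1+|\zeta|^2}.
\]
Thus $(v',w')$ determines $\zeta$, then $\rho v$ and $\rho sw$, and then $\rho=\|T(\rho v)\|$ and $\rho s=\|T(\rho sw)\|$. Our semialgebraic map is therefore injective. So $\dim Z_++1+\beta\leq(2\beta-1)m$, which proves \eqref{dim}.

\smallskip
\textit{Step 3: the lower bound.}
Let $0<t\leq1/2$. By Lemma \ref{cover}, $Z$ is a union of at most $476^{5m}t^{-d}$ nonempty pieces of diameter at most $t$. Select a point in each piece. We say that an operator $U:\HH_n\to K$ \textit{marks} a piece if the selected point satisfies $\|(Ux-a,Uy-b)\|\leq3t$.

Take $U$ at random. In orthonormal bases, let the real components of its entries be independent centered Gaussians of standard deviation $\nu=1/(24\sqrt m)$. Then
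\[
\mathbb E\|U\|\leq2\nu(\sqrt n+\sqrt{m-n})<1/8,
\]
so $\|U\|\leq1/2$ with probability at least $3/4$. For orthonormal $x,y$, the vector $(Ux,Uy)$ is Gaussian with covariance $\nu^2\Id$ in a real space of dimension $q=2\beta(m-n)$, where $2m/3\leq q\leq4m$. Bounding its density by its maximum, we see that a given piece is marked with probability at most
\[
(2\pi\nu^2)^{-q/2}(2\pi e/q)^{q/2}(3t)^q\leq(146t)^q .
\]
Note that $q-d+2\beta-2=k$. By Markov's inequality, the probability that at least $t^{2-2\beta}$ pieces are marked is at most $C_0^mt^k$, where $C_0=476^5\cdot146^4$. Choose
\[
c=1/(2C_0),\qquad t=c^{m/k}.
\]
Then $t\leq1/2$, since $k\leq m$, and $C_0^mt^k=2^{-m}<3/4$. So we can fix $U$ with $\|U\|\leq1/2$ that marks fewer than $t^{2-2\beta}$ pieces.

Suppose that $\Theta+rU'$ fails phase retrieval for some $U':\HH_n\to K$ with $\|U'-U\|\leq t$. Since $\|U'\|\leq1$, Lemma \ref{normal} gives a point $(x,y,U'x,U'y,s,\tau)\in Z$. Any piece containing a point of this form is marked. Indeed, if its selected point begins with $(x_0,y_0,a_0,b_0)$, the triangle inequality gives
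\[
\|(Ux_0-a_0,Uy_0-b_0)\|\leq\|U\|t+\sqrt2\,\|U-U'\|+t\leq3t.
\]
For $\F=\R$ this is already a contradiction. For $\F=\C$, multiply $x$ and $y$ independently by the roots of unity of order dividing $\lceil1/t\rceil$. This gives at least $t^{-2}$ points of $Z$ of the same form. Their mutual distances are at least $4/\lceil1/t\rceil>t$. So at least $t^{-2}$ pieces are marked, which is again a contradiction.

Hence the ball of radius $tr$ about $\Theta+rU$ lies in $PD_\Phi$. It is contained in the ball of radius $r$ about $\Theta$. This proves $\gamma(\Phi)\geq c^{m/k}$, and in particular density.

\smallskip
\textit{Step 4: a dual with many persistent pairs.}
For the upper bound, put
\[
L=\Big\lfloor\frac{n-2}{4k}\Big\rfloor,\qquad t=2\kappa2^{-L}.
\]
Since $4(n-2)\geq m-4k$, we have $L\geq m/(16k)-2$. It therefore suffices to prove $\gamma(\Phi)\leq6t$. We may assume $6t\leq1$, so that $L\geq1$.

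Append $k$ zero rows to $B_\eta$ and call the result $\tilde B_\eta$. Let $\sigma\subset I_m$ index $n$ independent rows of $\tilde B_0$. Reordering $\Phi$ does not change $\gamma(\Phi)$, so we may assume that $\{\phi_i\}_{i\in\sigma}$ is a basis. Let $D$ be diagonal, with entries $1$ on $\sigma$ and $\lambda$ elsewhere. The matrix $TD\tilde B_0$ is invertible for $\lambda=0$, and we fix $\lambda>0$ for which it still is. Then $R_\eta=TD\tilde B_\eta$ is invertible for small $\eta$, and
\[
\Theta=D\tilde B_\eta R_\eta^{-1}\in D_\Phi .
\]
The last $k$ rows of $\Theta$ vanish. By Lemma \ref{model}, the matrix of its first $m_0$ rows has, for every choice of signs $\xi$, a persistent pair whose difference is $h+\sum_{j=3}^n\xi_jh_j$. Here
\[
h=\rho R_\eta(\delta_1-\delta_2),\qquad h_j=\rho\eta R_\eta\delta_j,\qquad\rho=\|R_\eta(\delta_1-\delta_2)\|^{-1}.
\]
The vectors $h,h_3,\dots,h_n$ are independent, and $\|h\|=1$. Fix $\eta>0$ so small that $\sum_j\|h_j\|\leq t$.

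Let $K_0$ be the orthogonal complement in $K$ of the vectors of $K$ whose last $k$ coordinates vanish. Let $P$ be the orthogonal projection onto $K_0$. The real dimension of $K_0$ is at most $2k$, and $4kL\leq n-2$. So Lemma \ref{net}, with zero vectors added if necessary, gives $w_3,\dots,w_n\in K_0$ whose signed sums come within $t$ of every point of the unit ball of $K_0$. Choose a linear map $W:\HH_n\to K_0$ with $Wh=0$ and $Wh_j=w_j$.

By persistence, we can fix $r>0$ so small that the following holds. For all $\xi$ and all $V:\HH_n\to K$ with $\|V\|\leq2$, there is an independent pair on which the first $m_0$ rows of $\Theta+r(W+V)$ take equal absolute values. The difference $z_\xi(V)$ of this pair is continuous in $V$, and
\begin{equation}\label{close}
\Big\|z_\xi(V)-h-\sum_j\xi_jh_j\Big\|\leq\frac t{1+\|W\|}.
\end{equation}

\smallskip
\textit{Step 5: the upper bound.}
Consider any point $\Theta+r(W+U)$, $\|U\|\leq1$, of the ball of radius $r$ about $\Theta+rW$. Choose $\xi$ with $\|PUh+\sum_j\xi_jw_j\|\leq t$. For $u\in K_0$ with $\|u\|\leq6t$, put
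\[
V_u=U-\langle\cdot,h\rangle u,\qquad z(u)=z_\xi(V_u).
\]
By \eqref{close} and $\sum_j\|h_j\|\leq t$,
\[
\|P(W+U)z(u)\|\leq3t,\qquad|\langle z(u),h\rangle|\geq1-2t\geq1/2 .
\]
So $u\mapsto P(W+U)z(u)/\langle z(u),h\rangle$ maps the ball of radius $6t$ in $K_0$ continuously into itself. By Brouwer's theorem it has a fixed point $u$, and then $P(W+V_u)z(u)=0$.

This means that the last $k$ rows of $\Theta+r(W+V_u)$ annihilate $z(u)$. They therefore take equal values on the pair with difference $z(u)$, and this dual fails phase retrieval. We have shown that every point of a ball of radius $r$ is within $6tr$ of $D_\Phi\setminus PD_\Phi$. Hence $\gamma(\Phi)\leq6t$.
\end{proof}

\begin{cor}
For each $n\geq2$, let $\Phi_n$ be a frame of $m(n)$ vectors in $\F^n$. Then $\liminf_n\gamma(\Phi_n)>0$ if and only if $\liminf_nm(n)/n>2\beta$.
\end{cor}

\begin{proof}
By Theorem \ref{finite}, the first condition is equivalent to $\liminf k/m>0$. By \eqref{defk}, $k/m=1-2\beta n/m+O(1/n)$.
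\end{proof}

\subsection{Examples}

\begin{ex}
The orthonormal basis of $\R^n$, together with $n-1$ further copies of $\delta_1$, fails phase retrieval. Nevertheless its phase retrieval duals are open and dense. For this frame, for those of Theorem \ref{source}, and for every other frame of $2n-1$ vectors in $\R^n$,
\[
c^{2n-1}\leq\gamma(\Phi)\leq C\,2^{-(2n-1)/16}.
\]
Exponential instability at this length is known for Gaussian frames \cite{BCMN,Shm} and was conjectured for all frames in \cite{BW}. Our upper bound concerns the worst ball of duals and does not decide that conjecture.
\end{ex}

\begin{ex}
Vinzant's frame of $11$ vectors in $\C^4$ does phase retrieval \cite{Vin}, and so does its canonical dual. Here $k=0$, so $PD_\Phi$ is open and nonempty but not dense. Thus the density question of \cite{AAK} has a positive answer for all finite real frames, and a negative answer in $\C^4$.
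\end{ex}

\section{Phase Retrieval Dual Frames in Infinite Dimensions}

In this section $\dim\HH=\infty$ and $I=\N$. We determine when $PD_\Phi$ is nonempty, and for which $p$ it is $d_p$-dense. The difficulty is that a dual can only be changed by an operator with range in $K$, and $K$ may be an arbitrary infinite-dimensional closed subspace of $\ell^2$ of infinite codimension. We first find finite-dimensional building blocks in any such subspace. The proof uses Gaussian variables and the standard gliding hump construction \cite{BP}.

\begin{lem}\label{block}
Let $K'\subset\ell^2$ be a closed infinite-dimensional subspace, and let $X$ be a Hilbert space with $2\leq\dim X<\infty$. For $2<p\leq\infty$ and $\epsilon>0$ there is a linear isometry $G:X\to K'$ with $\omega(G)\geq2/5$ and $\|G\|_{(p)}\leq\epsilon$.
\end{lem}

\begin{proof}
Let $\Gamma:X\to L^2$ send an orthonormal basis to independent standard $\F$-valued Gaussian variables of variance $1$. It is an isometry. For orthonormal $x,y$, the variables $\Gamma x$ and $\Gamma y$ are independent standard Gaussians. Therefore
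\[
\mathbb E\big(|\Gamma x|-s|\Gamma y|\big)^2\geq\operatorname{Var}|\Gamma x|\geq\min\{1-2/\pi,\ 1-\pi/4\}>1/5,
\]
and so $\omega(\Gamma)>2/5$. Approximate the Gaussian variables by simple functions and orthonormalize these. By \eqref{lip}, we obtain an isometry with $\omega>2/5$ whose range consists of functions constant on the cells of a finite partition. Taking coordinates with respect to the normalized indicators of the cells gives an isometry $G_0:X\to\F^q$ with $\omega(G_0)>2/5$.

Let $\eta>0$. Choose unit vectors $v_j\in K'$ and integers $0=n_0<n_1<\cdots$ inductively, as follows. The vector $v_j$ is orthogonal to its predecessors and vanishes on $I_{n_{j-1}}$; these are finitely many linear conditions. Then $n_j$ is taken so large that $v_j$ is within $\eta2^{-j}$ of a unit vector $v_j'$ supported in $(n_{j-1},n_j]$. For $L\in\N$, define isometries $J:\F^q\to K'$ and $J':\F^q\to\ell^2$ by
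\[
Ja=\sum_{i=1}^q\frac{a_i}{\sqrt L}\sum_{(i-1)L<j\leq iL}v_j,\qquad
J'a=\sum_{i=1}^q\frac{a_i}{\sqrt L}\sum_{(i-1)L<j\leq iL}v_j'.
\]
Then $\|J-J'\|\leq\|J-J'\|_{(2)}\leq\eta$. The columns of $J'$ are disjointly supported unit vectors, so $\omega(J'G_0)=\omega(G_0)$. Each of them has $\ell^p$ norm at most $L^{1/p-1/2}$. Hence $G=JG_0$ satisfies
\[
\omega(G)\geq\omega(G_0)-2\eta,\qquad\|G\|_{(p)}\leq qL^{1/p-1/2}+\eta .
\]
Take $\eta$ small and $L$ large.
\end{proof}

We shall add such blocks to $\Theta$ on consecutive intervals of coordinates. On any one interval, $\Theta$ may cancel the effect of the block. For this reason the coordinates of $\Theta$ on that interval are amplified and passed on to the next block. An ambiguity that survives every interval will then force a $2\times2$ Gram determinant to grow, although it must tend to zero.

\begin{prop}\label{construct}
Let $\Theta:\HH\to\ell^2$ be bounded and injective, let $K'\subset\ell^2$ be a closed infinite-dimensional subspace, and let $R$ be a bounded operator on $\HH$. For $2<p\leq\infty$ and $\epsilon>0$ there is a bounded operator $U:\HH\to K'$ such that
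\begin{itemize}
\item[(i)] $U^*U=121\,\Theta^*\Theta+R^*R$;
\item[(ii)] $\|U\|_{(p)}\leq\epsilon$;
\item[(iii)] $\Theta+U$ does phase retrieval, even after any finite number of its vectors are deleted.
\end{itemize}
\end{prop}

\begin{proof}
Put $\mu=(121\|\Theta\|^2+\|R\|^2)^{1/2}$. We construct integers $0=N_0<N_1<\cdots$, finite-dimensional Hilbert spaces $X_l$, bounded operators $Z_l:\HH\to X_l$, and isometries $G_l:X_l\to K'$. We write $Q_l$ for the projection of $\ell^2$ onto the coordinates greater than $N_l$, and $P_l=Q_{l-1}-Q_l$.

Start with $X_1=\F^2$ and $Z_1=0$. Suppose that $N_{l-1}$, $X_l$, $Z_l$ and $G_1,\dots,G_{l-1}$ are given. The vectors of $K'$ that vanish on $I_{N_{l-1}}$ and are orthogonal to the ranges of $G_1,\dots,G_{l-1}$ form a closed infinite-dimensional subspace. Lemma \ref{block} gives an isometry $G_l$ of $X_l$ into this subspace with
\begin{equation}\label{Gl}
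\omega(G_l)\geq2/5,\qquad\|G_l\|_{(p)}\leq2^{-l}\epsilon/\mu .
\end{equation}
The operators $G_j$ have finite rank, so we can choose $N_l>N_{l-1}$ with
\begin{equation}\label{tail}
\sum_{j\leq l}\|Q_lG_j\|\leq2^{-l-1}/60 .
\end{equation}
Finally, set $X_{l+1}=X_l\oplus P_l\ell^2\oplus\F$ and
\begin{equation}\label{rec}
Z_{l+1}x=\frac1{\sqrt2}\big(Z_lx,\ 11P_l\Theta x,\ \langle Rx,\delta_l\rangle\big).
\end{equation}

Iterating \eqref{rec} gives
\begin{equation}\label{Znorm}
\|Z_lx\|^2=\sum_{j<l}2^{j-l}\big(121\|P_j\Theta x\|^2+|\langle Rx,\delta_j\rangle|^2\big).
\end{equation}
Summing over $l$, we get
\begin{equation}\label{Zsum}
\sum_{l}\|Z_lx\|^2=121\|\Theta x\|^2+\|Rx\|^2 .
\end{equation}
Define $Ux=\sum_lG_lZ_lx$. The isometries $G_l$ have mutually orthogonal ranges, so \eqref{Zsum} shows that the series converges and that (i) holds. It also gives $\|Z_l\|\leq\mu$, so (ii) follows from \eqref{Gl}.

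To prove (iii), note that $P_lG_j=0$ for $j>l$ and that $P_lG_l=G_l-Q_lG_l$. Also $\|Z_jx\|\leq2^l\|Z_lx\|$ for $j<l$, by \eqref{rec}. Hence \eqref{tail} yields
\begin{equation}\label{local}
\|P_lUx-G_lZ_lx\|\leq\Big(2^l\sum_{j<l}\|Q_{l-1}G_j\|+\|Q_lG_l\|\Big)\|Z_lx\|\leq\frac{\|Z_lx\|}{30}.
\end{equation}

Suppose that $|(\Theta+U)f|$ and $|(\Theta+U)g|$ agree in all but finitely many coordinates, and that $f$ is not a unimodular multiple of $g$. Let $Y$ be a two-dimensional subspace containing $f$ and $g$. By \eqref{Znorm} and the injectivity of $\Theta$, the kernels of the maps $Z_l|_Y$ decrease and have trivial intersection. So for all large $l$ the map $Z_l|_Y$ is injective, and
\[
F_l=P_l(\Theta+U)(Z_l|_Y)^{-1}:Z_lY\to\ell^2
\]
fails phase retrieval on the pair $Z_lf,Z_lg$. By Lemma \ref{normal}, $\omega(F_l)=0$. On the other hand, $\omega(G_l|_{Z_lY})\geq\omega(G_l)\geq2/5$. By \eqref{lip}, there is $y_l\in Y$ with
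\[
\|Z_ly_l\|=1,\qquad\|P_l(\Theta+U)y_l-G_lZ_ly_l\|\geq1/5 .
\]
Together with \eqref{local}, this gives
\begin{equation}\label{large}
\|P_l\Theta y_l\|\geq\frac15-\frac1{30}=\frac16 .
\end{equation}

Let $M_l$ and $H_l$ be the positive operators on $Y$ with quadratic forms $\|Z_ly\|^2$ and $\|P_l\Theta y\|^2$. For large $l$, the operator $M_l$ is invertible, and \eqref{large} shows that $M_l^{-1/2}H_lM_l^{-1/2}$ has an eigenvalue at least $1/36$. By \eqref{rec}, $M_{l+1}\geq\frac12(M_l+121H_l)$. Since $\dim Y=2$, it follows that
\[
\det M_{l+1}\geq\frac14\Big(1+\frac{121}{36}\Big)\det M_l>\det M_l>0
\]
for all large $l$. But $M_l\to0$ by \eqref{Zsum}. This contradiction proves (iii).
\end{proof}

We turn to the negative results. For $\sigma\subset\N$, let $P_\sigma:\ell^2\to\ell^2(\sigma)$ be the restriction map. Call an injective bounded operator $\Theta:\HH\to\ell^2$ \textit{split} if, for some $\sigma$, both $P_\sigma\Theta$ and $P_{\sigma^c}\Theta$ are onto and neither is injective. In other words, the sequence is a union of two incomplete Riesz sequences. If $u$ and $v$ are nonzero vectors in the two kernels, then $\Theta u$ and $\Theta v$ are nonzero and disjointly supported. Hence $u+v$ and $u-v$ are independent and $|\Theta(u+v)|=|\Theta(u-v)|$. So split operators fail phase retrieval.

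The proof below starts from vectors with almost disjointly supported coefficients, as do the instability results of \cite{CCD}. Part (ii) is the version for duals of \cite[Proposition 2.1]{CCD}.

\begin{prop}\label{negative}
Let $\Phi$ be a frame for $\HH$.
\begin{itemize}
\item[(i)] The split duals are open and dense in $D_\Phi$ in the operator norm.
\item[(ii)] The set $D_\Phi\setminus PD_\Phi$ is $d_2$-dense in $D_\Phi$.
\end{itemize}
\end{prop}

\begin{proof}
Let $M$ be a bounded operator that is onto and not injective. It has a bounded right inverse $R$, which is not onto. For $M'$ near $M$, the product $M'R$ is invertible, so $M'$ is onto. If $M'$ were also injective, $R$ would be invertible. This proves the openness in (i).

Fix $\Theta\in D_\Phi$ and $\epsilon>0$. Choose inductively orthonormal vectors $x_j$ and consecutive nonempty finite intervals $\sigma_j$ partitioning $\N$. We require that $\Theta x_j$ vanish on the earlier intervals, and that the part $r_j$ of $\Theta x_j$ outside $\sigma_j$ have norm at most $2^{-j}\epsilon$.

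Let $\sigma$ be the union of the $\sigma_j$ with $j$ odd, and put $M=P_\sigma\Theta$. Then $Mx_j\to0$ along the even indices. So the spectral projection $F$ of $(M^*M)^{1/2}$ for $[0,\epsilon]$ has infinite rank. The operator $M(\Id-F)$ has closed range $Y$. Choose a partial isometry $W$ whose initial space is a proper closed subspace of the range of $F$, and whose final space is $\ell^2(\sigma)\ominus Y$. Then $M(\Id-F)+\epsilon W$ is onto, is not injective, and is within $2\epsilon$ of $M$.

Treating $P_{\sigma^c}\Theta$ in the same way, we obtain an operator $\Theta'$ with $\|\Theta'-\Theta\|\leq4\epsilon$ whose two parts are onto and not injective. For small $\epsilon$, the operator $\Theta'(T\Theta')^{-1}$ is a split dual. By \eqref{renorm}, it tends to $\Theta$ as $\epsilon\to0$. This proves (i).

For (ii), take instead $\Theta'=\Theta-\langle\cdot,x_1\rangle r_1-\langle\cdot,x_2\rangle r_2$. It fails phase retrieval, because $\Theta'x_1$ and $\Theta'x_2$ have disjoint supports. The Hilbert--Schmidt norm of $\Theta'-\Theta$ is at most $\epsilon$, and \eqref{renorm} applies again.
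\end{proof}

\begin{thm}\label{infinite}
Let $\Phi$ be a frame for an infinite-dimensional separable real or complex Hilbert space. The following are equivalent.
\begin{itemize}
\item[(i)] $E(\Phi)=\infty$.
\item[(ii)] $\Phi$ has a phase retrieval dual.
\item[(iii)] $\Phi$ has an $\alpha$-tight phase retrieval dual for every $\alpha\geq122/A_\Phi$.
\item[(iv)] $PD_\Phi$ is $d_p$-dense in $D_\Phi$ for every $2<p\leq\infty$.
\end{itemize}
Moreover, for every such frame, whatever its excess, $PD_\Phi$ is nowhere dense in $D_\Phi$ in the operator norm, is not $d_p$-dense for $1\leq p\leq2$, and has empty $d_p$-interior for $p\geq2$.
\end{thm}

\begin{proof}
Each of (iii) and (iv) implies (ii).

(ii)$\Rightarrow$(i). Suppose $E(\Phi)<\infty$, and let $\Theta\in D_\Phi$. Since $\ell^2=\Theta\HH\oplus K$, the range of $\Theta$ has codimension $E(\Phi)$. So every set of $E(\Phi)+1$ indices supports a nonzero vector of this range. Two disjoint sets give nonzero vectors $\Theta u$ and $\Theta v$ with disjoint supports. Hence $\Theta$ fails phase retrieval.

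(i)$\Rightarrow$(iv). Apply Proposition \ref{construct} to an arbitrary $\Theta\in D_\Phi$, with $K'=K$ and $R=0$. Then $\Theta+U\in PD_\Phi$ and $d_p(\Theta,\Theta+U)\leq\epsilon$.

(i)$\Rightarrow$(iii). Apply Proposition \ref{construct} to the canonical dual $\Theta=T^*S_\Phi^{-1}$, with $K'=K$ and $R=(\alpha\Id-122S_\Phi^{-1})^{1/2}$. The range of $\Theta$ is $K^\perp$, and $\Theta^*\Theta=S_\Phi^{-1}$. Therefore
\[
(\Theta+U)^*(\Theta+U)=122S_\Phi^{-1}+R^2=\alpha\Id .
\]

Finally, Proposition \ref{negative}(i) shows that $PD_\Phi$ is nowhere dense in the operator norm. For $p\leq2$ the distance $d_p$ dominates this norm, so the split duals form a nonempty $d_p$-open set missing $PD_\Phi$. For $p\geq2$ we have $d_p\leq d_2$, so the last assertion follows from Proposition \ref{negative}(ii).
\end{proof}

The construction also applies when no duality is required.

\begin{cor}
In an infinite-dimensional separable Hilbert space, the phase retrieval frames are $d_p$-dense in the set of all frames if and only if $p>2$. In particular, for $2<p<\infty$ and $\epsilon>0$ there is a phase retrieval frame $\{\psi_i\}_{i\in\N}$ with $\sum_i\|\psi_i-\delta_i\|^p<\epsilon$.
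\end{cor}

\begin{proof}
Let $p>2$ and let $\Theta$ be a frame. Apply Proposition \ref{construct} with $K'=\ell^2$ and $R=0$. Then $\|Ux\|=11\|\Theta x\|$, so
\[
10\|\Theta x\|\leq\|(\Theta+U)x\|\leq12\|\Theta x\|,
\]
and $\Theta+U$ is a frame. For $p\leq2$ we argue as in \cite{BCCHT}. A sequence at $d_p$-distance less than $1$ from an orthonormal basis is a Riesz basis, and so it fails phase retrieval.
\end{proof}

\subsection{An example}

If infinitely many vectors can be removed from $\Phi$ so that a frame remains, then a dual can be prescribed to be any Bessel sequence on the removed indices. In that case it is easy to find a phase retrieval dual. The next frame, a variant of an example in \cite{BCHL}, shows that this shortcut does not prove Theorem \ref{infinite}. It also shows that the constant $122$, which we have not optimized, cannot be replaced by any number less than $2$.

\begin{ex}
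Partition $\N$ into sets $\Delta_j$ with $|\Delta_j|=2j$. Let $K$ consist of the sequences in $\ell^2$ that are constant on each $\Delta_j$. Project the standard basis of $\ell^2$ orthogonally onto $\HH=K^\perp$. This gives a $1$-tight frame $\Phi$ whose synthesis operator has kernel $K$. Its excess is infinite, so it has tight phase retrieval duals. For $i\in\Delta_j$, however,
\[
\sum_{l\neq i}|\langle\phi_i,\phi_l\rangle|^2=\|\phi_i\|^2-\|\phi_i\|^4=\frac{\|\phi_i\|^2}{2j}.
\]
So removing any infinite subfamily destroys the lower frame bound.

Every dual has the form $\Theta x=x+Ux$ with $U:\HH\to K$, and its optimal upper frame bound is $1+\|U\|^2$. Suppose that this bound is less than $2$. Let $\sigma$ contain half of each $\Delta_j$. For $h\in\ell^2(\sigma)$, let $Rh\in\HH$ be the extension of $h$ that equals, on $\Delta_j\setminus\sigma$, minus the mean of $h$ over $\Delta_j\cap\sigma$. Then $R$ is not onto, $\|R\|\leq\sqrt2$, and $\|P_\sigma U\|=\|U\|/\sqrt2$. Thus $P_\sigma\Theta R=\Id+P_\sigma UR$ is invertible, and $P_\sigma\Theta$ is onto and not injective. The same holds for $\sigma^c$, so $\Theta$ is split. Hence every phase retrieval dual of $\Phi$ has upper frame bound at least $2$.
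\end{ex}

\end{document}
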